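\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[Null controllability of a population cascade model]{A short proof of null
controllability for a degenerate cascade model in population dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Ainseba, Echarroudi and Maniar on a
cascade of two age-structured populations with different, weakly degenerate
dispersion coefficients. The rates are bounded, and the coupling coefficient has
a positive lower bound on a subinterval of the control region, at all times and
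ages. For any $T>0$ and any age threshold $\delta>0$, one control makes both
densities vanish at time $T$ at the ages above $\delta$. We remove the age
variable along characteristics and handle the coupling by an interior estimate
without Carleman weights. What remains is one scalar Carleman inequality, which
we prove in full.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The subject of this paper is the age-structured system
\begin{equation}\label{sys}
\begin{cases}
y_t+y_a-(k_1(x)y_x)_x+\mu_1y=\vartheta\chi_\omega &\text{in }Q,\\
p_t+p_a-(k_2(x)p_x)_x+\mu_2p+\mu_3y=0 &\text{in }Q,\\
y=p=0 &\text{for }x\in\{0,1\},\\
y(0,a,x)=y_0(a,x),\quad p(0,a,x)=p_0(a,x) &\text{in }Q_A,\\
y(t,0,x)=\int_0^A\beta_1y\,da,\quad p(t,0,x)=\int_0^A\beta_2p\,da &\text{in }Q_T.
\end{cases}
\end{equation}
Here $Q=(0,T)\times(0,A)\times(0,1)$, $Q_A=(0,A)\times(0,1)$ and
$Q_T=(0,T)\times(0,1)$. The set $\omega\subset(0,1)$ is open, and
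$q=(0,T)\times(0,A)\times\omega$. The unknowns are the densities of two
populations at time $t$, age $a$ and gene type $x$. The functions $\mu_1,\mu_2$
and $\beta_1,\beta_2$ of $(t,a,x)$ are death and birth rates, and the dispersion
coefficients $k_1,k_2$ vanish at $x=0$. The control $\vartheta$ acts on the
first population and reaches the second only through the term $\mu_3y$.

For one population, controllability was studied in \cite{AA} with constant
diffusion and in \cite{AEM13,EM} with degenerate diffusion. For degenerate
cascades without age, Cannarsa and de Teresa \cite{CdT} treated equal diffusion
coefficients, and Ait Ben Hassi et al.\ \cite{Haj1,Haj2} treated different ones.
System \eqref{sys} is that of Ainseba, Echarroudi and Maniar \cite{AEM}. Their
main result, \cite[Theorem 3.2]{AEM}, provides a control such that
\begin{equation}\label{goal}
y(T,a,x)=p(T,a,x)=0\quad\text{a.e. in }(\delta,A)\times(0,1),
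\end{equation}
when $T<\delta<A$ and $\delta$ is small. Its proof glues a degenerate and a
nondegenerate Carleman estimate in the variables $(t,a,x)$. It uses three
exponential weights, whose parameters must be tuned so that the weights are
ordered. A long weighted computation then eliminates the second component from
the observation. The later papers \cite{BF,E} on related models also rest on
Carleman estimates for the age-structured adjoint system.

Our aim is to reach \eqref{goal} with much less. Theorem \ref{thm:main} gives it
for every $T>0$ and $\delta\in(0,A)$, for weakly degenerate $k_i$ and bounded
rates, provided that
\begin{equation}\label{coupling}
\mu_3\ge\nu>0\quad\text{a.e. in }(0,T)\times(0,A)\times\omega_1,
\quad\text{for some nonempty open }\omega_1\Subset\omega .
\end{equation}
This is the coupling hypothesis of \cite{AEM}. It is missing from the wording of
Theorem 3.2 there, but it is assumed in Proposition 3.1, from which that theorem
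is derived. If it is simply dropped, the theorem is false (Remark
\ref{rem:coupling}). The proof has three ingredients.

\begin{enumerate}
\item If $T\le\delta$, everyone older than $\delta$ at time $T$ was already alive
at time $0$. Along the corresponding lines $a-t=\text{const}$, \eqref{sys} is a
parabolic cascade in which births play no part. The use of characteristics is
classical; see Maity, Tucsnak and Zuazua \cite{MTZ} for its systematic use in
control.

\item Inside $(0,T)\times\omega_1$, the first component of the adjoint state
bounds both components and their space derivatives (Lemma \ref{lem:local}).
Testing the first equation against a localized copy of the second component is
de Teresa's idea \cite{dT}. In \cite{Haj2,AEM} this is done with Carleman
weights, and the errors are absorbed in a global estimate for the system. We
observe that, with three powers of one cut-off function, the argument closes by
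itself. The two equations can then be observed one after the other, and no
weights need to be compared. For waves, Alabau-Boussouira \cite{Al} also derives
the observability of cascades from scalar inequalities.

\item A single degenerate equation is observable. This is known
\cite{ACF,CMV}, but we include a proof, so that no Carleman or controllability
result has to be quoted. It follows the method of Fursikov and Imanuvilov
\cite{FI}, with the weight of \cite{ACF} near $x=0$. As in \cite{AAF,DLV}, the
weight turns inside the observation region, which avoids gluing.
\end{enumerate}

Section \ref{sec:carleman} fixes the functional setting and proves the scalar
Carleman estimate. Section \ref{sec:control} contains the interior estimate, the
observability inequality and the main theorem. Two routine verifications are
placed in the appendix.

\section{Well-posedness and Carleman estimate}\label{sec:carleman}

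\subsection{Well-posedness}\label{sec:wp}

Each of $k_1,k_2$ is assumed to satisfy
\begin{equation}\label{hk}
\begin{cases}
k\in C([0,1])\cap C^1((0,1]),\quad k(0)=0,\quad k>0\text{ on }(0,1],\\
xk'(x)\le\gamma k(x)\text{ on }(0,1],\quad\text{for some }\gamma\in[0,1).
\end{cases}
\end{equation}
Then $k(x)/x^\gamma$ is nonincreasing, so that
\begin{equation}\label{klow}
k(x)\ge k(1)x^\gamma .
\end{equation}
Of the rates we ask only that, for some $M>0$,
\begin{equation}\label{hmu}
|\mu_1|,\ |\mu_2|,\ |\mu_3|,\ |\beta_1|,\ |\beta_2|\le M\quad\text{a.e. in }Q.
\end{equation}
The further conditions of \cite{AEM}, that the rates are nonnegative and
$\beta_i(\cdot,0,\cdot)=0$, are not needed.

We write $\|\cdot\|$ for the norm of $L^2(0,1)$ or $L^2(0,1)^2$, and $c,C$ for
positive constants that may change from line to line. Let $H^1_k$ be the space
of absolutely continuous functions $z$ on $[0,1]$ with $z(0)=z(1)=0$ and
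$\sqrt k\,z_x\in L^2(0,1)$, and let $H^2_k=\{z\in H^1_k:kz_x\in H^1(0,1)\}$. The
operator $L_kz=(kz_x)_x$, with domain $H^2_k$, is associated with the closed form
$\int_0^1kz_x^2\,dx$ on $H^1_k$. It is self-adjoint and nonpositive.

We use the following textbook facts (see \cite[Chapter XVIII]{DL} and
\cite[Chapter III]{Br}). Let $\mathcal M(t,x)$ be a bounded matrix and
$F\in L^2(t_1,t_2;L^2(0,1)^2)$. For each $Z(t_1)\in L^2(0,1)^2$, the system
\[
Z_t-\operatorname{diag}(L_{k_1},L_{k_2})Z+\mathcal MZ=F
\]
has a unique weak solution. It is continuous in $t$ with values in $L^2(0,1)^2$,
and
\begin{equation}\label{energy}
\sup_{[t_1,t_2]}\|Z(t)\|^2+\int_{t_1}^{t_2}\|Z\|^2_{H^1_{k_1}\times H^1_{k_2}}dt
\le C\Big(\|Z(t_1)\|^2+\int_{t_1}^{t_2}\|F\|^2dt\Big).
\end{equation}
The constant depends only on bounds for $\mathcal M$ and $t_2-t_1$. On every
interval $I=(t_1+\varepsilon,t_2)$ the components of $Z$ are \emph{strong}, by
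which we mean that they lie in $H^1(I;L^2(0,1))\cap L^2(I;H^2_{k_i})$. Since $Z$
is the limit of the Picard iterates of Duhamel's formula, it depends measurably
on a parameter whenever $\mathcal M$, $F$ and $Z(t_1)$ do. The same holds for one
equation and, after reversing time, for backward equations.

A solution of \eqref{sys} is a pair
$(y,p)\in L^2((0,T)\times(0,A);H^1_{k_1}\times H^1_{k_2})$ that satisfies the
equations weakly. Put $\sigma=a-t$ and
$f^\sigma(t,x)=f(t,\sigma+t,x)$ for a function $f$ on $Q$. In the variables
$(t,\sigma)$ the operator $\partial_t+\partial_a$ becomes $\partial_t$. By
Fubini's theorem, the equations therefore say that, for almost every $\sigma$,
\begin{equation}\label{line}
\begin{cases}
y^\sigma_t-L_{k_1}y^\sigma+\mu_1^\sigma y^\sigma=\vartheta^\sigma\chi_\omega,\\
p^\sigma_t-L_{k_2}p^\sigma+\mu_2^\sigma p^\sigma+\mu_3^\sigma y^\sigma=0,
\end{cases}
\end{equation}
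as long as $0<t<T$ and $0<\sigma+t<A$. Continuity along these lines defines the
traces at a fixed time and at $a=0$, and so gives a meaning to the last two lines
of \eqref{sys}. The following standard result is proved in the appendix.

\begin{theorem}\label{thm:wp}
Assume \eqref{hk} and \eqref{hmu}. For all $y_0,p_0\in L^2(Q_A)$ and
$\vartheta\in L^2(q)$, system \eqref{sys} has a unique solution, and
\[
\|(y,p)(t)\|_{L^2(Q_A)^2}\le
C\big(\|(y_0,p_0)\|_{L^2(Q_A)^2}+\|\vartheta\|_{L^2(q)}\big),\qquad 0\le t\le T.
\]
\end{theorem}

\subsection{The Carleman inequality}

This subsection concerns one equation, without age. Fix $k$ satisfying
\eqref{hk}, a time interval $I=(t_1,t_2)$ and an interval
$\omega_0=(x_1,x_2)\Subset(0,1)$. Set $G=I\times(0,1)$ and
$G_0=I\times\omega_0$. Take $\lambda$ with
$2\lambda\ge1+\max_{[x_2,1]}|k'/k|$, and any $b\in C^2([0,1])$ with
\[
b(x)=x\ \text{ on }[0,x_1],\qquad b(x)=-e^{-\lambda x}\ \text{ on }[x_2,1].
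\]
The function $m=2b'-bk'/k$ is at least $2-\gamma$ on $(0,x_1]$ and at least
$e^{-\lambda}$ on $[x_2,1]$. Thus
\begin{equation}\label{b}
m\ge c\ \text{ and }\ cx\le|b|\le Cx\ \text{ outside }\omega_0,\qquad
m\text{ is bounded on }\omega_0,\qquad b(1)<0.
\end{equation}
For $s\ge1$ define
\[
\varphi(t,x)=\Theta(t)\psi(x),\qquad
\Theta(t)=\frac{s}{(t-t_1)^2(t_2-t)^2},\qquad
\psi(x)=\int_0^x\frac{b(r)}{k(r)}\,dr-d .
\]
The integral converges by \eqref{klow}, and we choose $d$ so that $\psi\le-1$.
With constants independent of $s$,
\begin{equation}\label{theta}
\Theta\ge cs,\qquad |\Theta'|+|\Theta''|\le Cs^{-1}\Theta^2 .
\end{equation}

\begin{theorem}\label{thm:carleman}
Let $k$ satisfy \eqref{hk}. There are $C$ and $s_0$, depending only on $k$,
$\omega_0$, $t_2-t_1$ and $M$, with the following property. If $|\mu|\le M$,
$h\in L^2(G)$ and $z$ is a strong solution of
\begin{equation}\label{scalar}
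z_t+L_kz-\mu z=h\quad\text{in }G,
\end{equation}
then for all $s\ge s_0$
\begin{equation}\label{carleman}
\int_G\Theta^2z^2e^{2\varphi}\le
C\int_Gh^2e^{2\varphi}+C\int_{G_0}\Theta^3(z^2+z_x^2)e^{2\varphi}.
\end{equation}
\end{theorem}

\begin{proof}
Put $w=e^\varphi z$. The integrations by parts below are justified in Lemma
\ref{lem:ibp}. Let
\[
E=\int_G\Big(\Theta kw_x^2+\Theta^3\frac{x^2}{k}w^2\Big),
\]
and let $E_0$ be the same integral over $G_0$. One integration by parts and the
inequality $2\alpha\beta\le\alpha^2+\beta^2$ give
\begin{equation}\label{heis}
\int_G\Theta^2w^2=-2\int_G\Theta^2xww_x\le E .
\end{equation}
Since $k\varphi_x=\Theta b$, equation \eqref{scalar} becomes
$Sw+Nw=e^\varphi h+\mu w$, where
\[
Sw=L_kw+gw,\qquad Nw=w_t-2\Theta bw_x-\Theta b'w,\qquad
g=\Theta^2\frac{b^2}{k}-\Theta'\psi .
\]
We compute $\int_GSw\,Nw$ in four pieces:
\begin{align*}
\int_GL_kw\;w_t&=-\frac12\int_G(kw_x^2)_t=0,\\
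-2\int_GL_kw\;\Theta bw_x&=-\int_G\Theta\frac bk\big((kw_x)^2\big)_x
=\int_G\Theta(kb'-k'b)w_x^2-k(1)b(1)\int_I\Theta w_x^2(t,1)\,dt,\\
-\int_GL_kw\;\Theta b'w&=\int_G\Theta k\,(b'w_x^2+b''ww_x),\\
\int_Ggw\,Nw&=\int_Gg\Big(\frac12(w^2)_t-\Theta(bw^2)_x\Big)
=\int_G\Big(\Theta bg_x-\frac12g_t\Big)w^2\\
&=\int_G\Big(m\Theta^3\frac{b^2}{k}-2\Theta\Theta'\frac{b^2}{k}
+\frac12\Theta''\psi\Big)w^2 .
\end{align*}
The term at $x=1$ is nonnegative because $b(1)<0$. Adding the four pieces and
using \eqref{b}, we get
\[
\int_GSw\,Nw\ge\int_Gm\Big(\Theta kw_x^2+\Theta^3\frac{b^2}{k}w^2\Big)+R
\ge cE-CE_0+R,
\]
where
\[
R=\int_G\Big(\Theta kb''ww_x-2\Theta\Theta'\frac{b^2}{k}w^2
+\frac12\Theta''\psi w^2\Big).
\]
By \eqref{theta}, the three terms of this integrand are bounded in absolute value
by
\[
Cs^{-1/2}(\Theta kw_x^2+\Theta^2w^2),\qquad
Cs^{-1}\Theta^3\frac{x^2}{k}w^2,\qquad Cs^{-1}\Theta^2w^2 .
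\]
Hence $|R|\le Cs^{-1/2}E$ by \eqref{heis}. On the other hand, \eqref{theta} and
\eqref{heis} give
\[
2\int_GSw\,Nw\le\int_G(e^\varphi h+\mu w)^2\le2\int_Gh^2e^{2\varphi}+Cs^{-2}E .
\]
For large $s$ we conclude that $E\le C\int_Gh^2e^{2\varphi}+CE_0$. Finally,
$w_x=e^\varphi(z_x+\Theta bz/k)$ and $k\ge c$ on $\omega_0$, so
$E_0\le C\int_{G_0}\Theta^3(z^2+z_x^2)e^{2\varphi}$. Together with \eqref{heis},
this is \eqref{carleman}.
\end{proof}

Only the following consequence, which contains no weight, is used later.

\begin{corollary}\label{cor:scalar}
Under the assumptions of Theorem \ref{thm:carleman}, and with a constant
depending on the same quantities,
\[
\|z(t_1)\|^2\le C\int_Gh^2+C\int_{G_0}(z^2+z_x^2).
\]
\end{corollary}

\begin{proof}
Fix $s=s_0$. The weights on the right of \eqref{carleman} are bounded, because
$\varphi\le-\Theta$. The weight on the left has a positive lower bound when $t$
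lies in the middle third of $I$. The backward form of \eqref{energy} gives
$\|z(t_1)\|^2\le C\|z(t)\|^2+C\int_Gh^2$ for $t\in I$. Average this over the
middle third and apply \eqref{carleman}.
\end{proof}

\section{Observability inequality and null controllability}\label{sec:control}

Consider a line $a-t=\sigma$ with $0<\sigma<A-T$. The adjoint of \eqref{line} is
\begin{equation}\label{adj}
\begin{cases}
u_t+L_{k_1}u=\mu_1^\sigma u+\mu_3^\sigma v&\text{in }Q_T,\\
v_t+L_{k_2}v=\mu_2^\sigma v&\text{in }Q_T,\\
(u,v)(T)=(u_T,v_T)\in L^2(0,1)^2 .
\end{cases}
\end{equation}
Its solution is strong on $(0,T-\varepsilon)$ for every $\varepsilon\in(0,T)$. By
\eqref{hmu}, \eqref{coupling} and Fubini's theorem, for almost every such
$\sigma$ we have
\begin{equation}\label{hline}
|\mu_j^\sigma|\le M\ \text{ a.e. in }Q_T\quad(j=1,2,3),\qquad
\mu_3^\sigma\ge\nu\ \text{ a.e. in }(0,T)\times\omega_1 .
\end{equation}

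\begin{proposition}\label{prop:obs}
Assume \eqref{hk} and \eqref{hline}. Every solution of \eqref{adj} satisfies
\begin{equation}\label{obs}
\|u(0)\|^2+\|v(0)\|^2\le C\int_0^T\!\!\int_{\omega_1}u^2\,dx\,dt,
\end{equation}
where $C$ depends only on $k_1,k_2,T,\omega_1,M,\nu$, and not on $\sigma$.
\end{proposition}

The coupling is dealt with entirely by the next lemma.

\begin{lemma}\label{lem:local}
Assume \eqref{hk} and \eqref{hline}, and let $K\subset(0,T)\times\omega_1$ be
compact. Every solution of \eqref{adj} satisfies
\[
\int_K(u^2+u_x^2+v^2+v_x^2)\le C\int_0^T\!\!\int_{\omega_1}u^2\,dx\,dt,
\]
where $C$ depends only on $K$ and on $k_1,k_2,T,\omega_1,M,\nu$.
\end{lemma}

\begin{proof}
All integrals and norms in this proof are taken over $(0,T)\times\omega_1$, where
$c\le k_i\le C$. Choose $\zeta\in C_c^\infty((0,T)\times\omega_1)$ with
$0\le\zeta\le1$ and $\zeta=1$ on $K$, and put
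\[
U_0=\|u\|_{L^2},\qquad U_1=\|\zeta u_x\|_{L^2},\qquad
V_0=\|\zeta^2v\|_{L^2},\qquad V_1=\|\zeta^3v_x\|_{L^2}.
\]
Suppose that $z_t+L_kz=f$ and $\tilde z_t+L_{\tilde k}\tilde z=\tilde f$, and let
$\eta$ be a power of $\zeta$. Expanding $\int(\eta z\tilde z)_t=0$ and
integrating by parts in $x$, we find
\[
\int\Big[\eta(k+\tilde k)z_x\tilde z_x+\eta(f\tilde z+\tilde fz)
+\eta_tz\tilde z+\eta_x(kz_x\tilde z+\tilde kz\tilde z_x)\Big]=0 .
\]
We apply this to $(z,\tilde z,\eta)=(v,v,\zeta^6)$, $(u,v,\zeta^4)$ and
$(u,u,\zeta^2)$. Each time we keep one positive term on the left. Since
$|(\zeta^n)_t|+|(\zeta^n)_x|\le C\zeta^{n-1}$, we obtain
\begin{align*}
2\int k_2\zeta^6v_x^2&\le C\int\zeta^5\big(v^2+|vv_x|\big),\\
\int\mu_3^\sigma\zeta^4v^2&\le
C\int\Big[\zeta^4|u_xv_x|+\zeta^3\big(|uv|+|u_xv|+|uv_x|\big)\Big],\\
2\int k_1\zeta^2u_x^2&\le C\int\Big[\zeta\big(u^2+|uu_x|\big)+\zeta^2|uv|\Big].
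\end{align*}
By $\mu_3^\sigma\ge\nu$ and the Cauchy--Schwarz inequality, these imply
\[
V_1^2\le CV_0(V_0+V_1),\qquad
V_0^2\le C(U_0+U_1)(V_0+V_1),\qquad
U_1^2\le CU_0(U_0+U_1+V_0).
\]
The first inequality gives $V_1\le CV_0$. The second then gives
$V_0\le C(U_0+U_1)$. The third becomes $U_1^2\le CU_0(U_0+U_1)$, so
$U_1\le CU_0$. Therefore $U_1+V_0+V_1\le CU_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:obs}]
Let $J=\int_0^T\!\int_{\omega_1}u^2$. Fix an interval $\omega_0\Subset\omega_1$,
and use Lemma \ref{lem:local} with $K=[T/4,3T/4]\times\overline{\omega_0}$.

Corollary \ref{cor:scalar}, applied to $v$ on $(T/2,3T/4)$ with $h=0$, gives
$\|v(T/2)\|^2\le CJ$. By the energy estimate, $\|v(t)\|^2\le CJ$ for all
$t\le T/2$. Next, Corollary \ref{cor:scalar}, applied to $u$ on $(T/4,T/2)$ with
$h=\mu_3^\sigma v$, gives $\|u(T/4)\|^2\le CJ$. The energy estimate for
\eqref{adj} on $(0,T/4)$ now yields \eqref{obs}.
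\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
Let $T>0$ and $0<\delta<A$. Assume that $k_1,k_2$ satisfy \eqref{hk}, and that
\eqref{hmu} and \eqref{coupling} hold. For all $y_0,p_0\in L^2(Q_A)$ there is a
control $\vartheta\in L^2(q)$ such that the solution of \eqref{sys} satisfies
\[
y(T,a,x)=p(T,a,x)=0\quad\text{a.e. in }(\delta,A)\times(0,1).
\]
Moreover, $\|\vartheta\|_{L^2(q)}\le C\|(y_0,p_0)\|_{L^2(Q_A)^2}$, with $C$
independent of $(y_0,p_0)$.
\end{theorem}

\begin{proof}
Suppose first that $T\le\delta$. Put $\Sigma=(\delta-T,A-T)$ and
$D=(0,T)\times\Sigma\times\omega_1$. For $\sigma\in\Sigma$, the line $a-t=\sigma$
runs from $(0,\sigma)$ to $(T,\sigma+T)$ without meeting $a=0$. So, whatever the
control and the births, $(y^\sigma,p^\sigma)$ solves \eqref{line} on $(0,T)$ with
initial value $(y_0,p_0)(\sigma,\cdot)$.

Given $(u_T,v_T)\in L^2(\Sigma\times(0,1))^2$, solve \eqref{adj} for almost every
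$\sigma\in\Sigma$ with final value $(u_T,v_T)(\sigma,\cdot)$. Call the result
$(u,v)(t,\sigma,x)$, and set
\[
\ell(u_T,v_T)=\int_\Sigma\int_0^1
\big(y_0(\sigma,x)u(0,\sigma,x)+p_0(\sigma,x)v(0,\sigma,x)\big)\,dx\,d\sigma .
\]
Integrating \eqref{obs} over $\Sigma$ gives
\[
|\ell(u_T,v_T)|\le C\|(y_0,p_0)\|_{L^2(Q_A)^2}\,\|u\|_{L^2(D)} .
\]
Thus $u|_D\mapsto-\ell(u_T,v_T)$ is a well-defined bounded linear form on a
subspace of $L^2(D)$. By the Riesz theorem there is $f\in L^2(D)$, of norm at
most $C\|(y_0,p_0)\|_{L^2(Q_A)^2}$, such that $\int_Dfu=-\ell(u_T,v_T)$ for all
$(u_T,v_T)$.

Define $\vartheta(t,\sigma+t,x)=f(t,\sigma,x)$ for $(t,\sigma,x)\in D$, and
$\vartheta=0$ elsewhere. By \eqref{line} and \eqref{adj},
\[
\frac{d}{dt}\int_0^1(y^\sigma u+p^\sigma v)\,dx=\int_{\omega_1}fu\,dx .
\]
Integration in $t$ and $\sigma$ gives
\[
\int_\Sigma\int_0^1\big(y(T,\sigma+T,x)\,u_T+p(T,\sigma+T,x)\,v_T\big)\,dx\,d\sigma
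=\ell(u_T,v_T)+\int_Dfu=0 .
\]
Since $(u_T,v_T)$ is arbitrary and $\Sigma+T=(\delta,A)$, the conclusion follows.

If $T>\delta$, take $\vartheta=0$ until time $T-\delta$. Then apply the first
case on $(T-\delta,T)$ to the state $(y,p)(T-\delta)$, whose norm is bounded by
Theorem \ref{thm:wp}.
\end{proof}

\begin{remark}\label{rem:coupling}
Some hypothesis on $\mu_3$ is necessary. Let $\mu_2=\mu_3=0$, $T<\delta$ and
$p_0(a,x)=\phi(x)$ with $\phi\ne0$. For every control,
$p(T,a,\cdot)=e^{TL_{k_2}}\phi$ when $a>\delta$. This is not zero, since
$e^{TL_{k_2}}$ is injective by the spectral theorem.
\end{remark}

\section{Appendix}

We first prove the well-posedness statement.

\begin{proof}[Proof of Theorem \ref{thm:wp}]
Replace the birth law by $(y,p)(t,0,\cdot)=B(t)$, where $B\in L^2(Q_T)^2$ is
given. This problem is solved uniquely by solving \eqref{line} on each line. The
starting value is $(y_0,p_0)(\sigma,\cdot)$ if $\sigma>0$, and $B(-\sigma)$ if
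$\sigma<0$. Integrating \eqref{energy} in $\sigma$ shows that $(y,p)$ lies in the
required space and that
\[
\|(y,p)(t)\|^2_{L^2(Q_A)^2}\le C\Big(\|(y_0,p_0)\|^2_{L^2(Q_A)^2}
+\|\vartheta\|^2_{L^2(q)}+\int_0^t\|B(\tau)\|^2d\tau\Big).
\]
The resulting births $\widetilde B=\int_0^A(\beta_1y,\beta_2p)\,da$ satisfy
$\|\widetilde B(t)\|\le C\|(y,p)(t)\|_{L^2(Q_A)^2}$. Hence, for large $r$, the
affine map $B\mapsto\widetilde B$ is a contraction for the norm
$(\int_0^Te^{-rt}\|B(t)\|^2dt)^{1/2}$. Its unique fixed point gives the unique
solution, and Gronwall's lemma gives the estimate.
\end{proof}

\begin{lemma}\label{lem:ibp}
The integrations by parts in the proof of Theorem \ref{thm:carleman} are valid,
and the only boundary term is the one displayed at $x=1$.
\end{lemma}

\begin{proof}
By \eqref{klow}, $|b|\le Cx\le C\sqrt k$. We have $e^\varphi\le e^{-\Theta}$ and
\[
kw_x=e^\varphi(kz_x+\Theta bz),\qquad
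L_kw=e^\varphi\Big(L_kz+2\Theta bz_x+\Theta b'z+\Theta^2\frac{b^2}{k}z\Big).
\]
So $\Theta^jw$ is strong on $I$ for every $j\ge0$. A strong function is
continuous on $\overline I$ with values in $H^1_k$, and it satisfies
$\frac{d}{dt}\int_0^1kw_x^2=-2\int_0^1L_kw\,w_t$ \cite[Lemma 3.3]{Br}. The factor
$e^\varphi$ makes $\Theta^jw$ tend to $0$ in $H^1_k$ at both ends of $I$. This
justifies the integrations in $t$.

For almost every $t$, integrate in $x$ over $(\varepsilon,1)$. At $x=1$, every
boundary term except the displayed one contains the factor $w(t,1)=0$. At
$x=\varepsilon$, the boundary terms are bounded by multiples of
\begin{equation}\label{bdry}
xw^2,\qquad |kw_x|\,|w|,\qquad \frac xk\,(kw_x)^2 .
\end{equation}
These tend to $0$, because $kw_x\in H^1(0,1)$ is bounded, $w(t,0)=0$, and
$x/k\to0$ by \eqref{klow}. Near $x=0$, the derivative $k'$ enters the integrands
only through the factor $-xk'/k\ge-\gamma$, multiplied by a nonnegative
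integrable function. We may therefore let $\varepsilon\to0$, using monotone
convergence for these terms and dominated convergence for the others.
\end{proof}

\begin{remark}
The proof also covers the strongly degenerate variant mentioned in
\cite[Section 2.1]{AEM}. In one or both equations, allow $\gamma\in[1,2)$ in
\eqref{hk} and replace the condition at $x=0$ by $(kz_x)(0)=0$. Then $H^1_k$
consists of the functions $z\in L^2(0,1)$ that are locally absolutely continuous
on $(0,1]$, with $\sqrt k\,z_x\in L^2(0,1)$ and $z(1)=0$. The new boundary
condition becomes part of the definition of $H^2_k$.

We still have $2-\gamma>0$ and $x/k\in L^1(0,1)$, and $x^2/k\to0$ as $x\to0$. So
only the behaviour at $x=0$ needs a new argument. For $z\in H^1_k$, the function
$(xz^2)_x=z^2+2xzz_x$ is integrable. Hence $xz^2$ has a limit at $0$, and this
limit is zero because $z\in L^2(0,1)$. In particular $w$ inherits the condition
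$(kw_x)(0)=0$, whence $|kw_x|\le\sqrt x\,\|L_kw\|$. The three quantities in
\eqref{bdry} therefore tend to $0$ again, and Theorem \ref{thm:main} holds in
this case too.
\end{remark}

\end{document}
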